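# A prediction-correction method for multi-block coupled convex problems in which every block keeps its own oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearly constrained convex programs whose objective is the sum of a known coupled quadratic function and $N$ block functions, each accessible only through its own oracle. We also treat the corresponding monotone variational inequalities. Bounds on the blocks of one primal-dual solution are assumed known. We give a deterministic prediction-correction method that accepts any budget of $n_i\ge1$ oracle calls for block $i$. Its error is at most a sum of $N$ single-block errors, with absolute constants. For a block of dimension $d_i$ with a proximal or bounded subgradient oracle, the error term decays like $\exp(-n_i/(800d_i))$. A block may instead be given the dimension-free rate $n_i^{-1/2}$, $n_i^{-1}$ or $n_i^{-2}$ if it has a bounded subgradient, proximal or smooth convex gradient oracle, respectively. In particular, $O(d_i\log(2N/\varepsilon))$ proximal subproblems for each block $i$ yield an $\varepsilon$-KKT point, without strong convexity, smoothness or an error bound. These bounds count oracle calls only: the blocks are visited in an adaptive order, and each correction step solves an explicit convex program exactly.

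*Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 47H05.

*Key words and phrases.* Convex optimization, multi-block, coupled objective, correction step, monotone operator, oracle complexity.

## 1. Introduction

We study the problem

$$
\min_x\ \sum_{i=1}^N\theta_i(x_i)+Q(x)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i=b,\qquad Q(x):=\tfrac12x^THx+g^Tx. \tag{1}
$$

Here $H$ is symmetric positive semidefinite and each $\theta_i:\mathbb R^{d_i}\to(-\infty,+\infty]$ is closed, proper and convex. Constraints $x_i\in\mathcal X_i$ are included in $\theta_i$. A coordinator knows $H,g,A,b$, but learns about $\theta_i$ only by asking block $i$ to solve a subproblem or to return a subgradient. This access model is appropriate when the block functions are private or expensive [17].

The direct extension of the alternating direction method of multipliers (ADMM) can diverge for $N\ge3$, even if $H=0$ [2]. For $N=2$ it converges on (1) when the subproblems are strongly convex [3]. Correction steps restore convergence for more blocks. See [8] for separable objectives, and Liu, Xu, Sun and Han [13] for (1).

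The authors of [13] ask when alternating direction methods converge on nonseparable problems, and how they can be made efficient. Their theorem gives no rate. Like other methods based on sweeps, theirs also calls all blocks equally often, so an easy block is called as often as the hardest one.

This suggests a basic question. *With the best possible correction step, does a block have to be called more often because it is coupled to other blocks?*

Two lines of work give partial answers.

The first concerns blocks of moderate dimension. A single Lipschitz convex function of $d$ variables can be minimized with $O(d\log(1/\varepsilon))$ subgradients [15]. Dong, Jiang, Lee, Padmanabhan and Ye [4] showed that a sum of such functions, depending on $d_1,\dots,d_N$ coordinates, can be minimized with $O(m\log(m/\varepsilon))$ calls in total, where $m=\sum_id_i$. They suggest thinking of this as about $d_i$ calls per function, but their theorem bounds only the total. Ghadiri et al. [7] bound a weighted total, with weights chosen beforehand. Both results concern convex minimization.

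The second is gradient sliding. It separates the dimension-free complexities of two components of an objective [11, 12], or of several components [10]. It does not give the logarithmic count above.

We show that, for the four oracle types of Section 2, coupling costs only absolute constants. Suppose that some primal-dual solution has $\|x_i^*\|\le R_i$ and block subgradients of norm at most $M_i$. For arbitrary budgets $n_i\ge1$ we reach the error $\sum_i\delta_i$. According to the oracle of block $i$, the term $\delta_i$ has order

$$
M_iR_i\,e^{-n_i/(800d_i)},\qquad \frac{M_iR_i}{n_i},\qquad \frac{M_iR_i}{\sqrt{n_i}}\qquad\text{or}\qquad \frac{L_iR_i^2}{n_i^2}.
$$

The four kinds may be mixed freely, and the constants do not depend on $N$, $H$ or $A$. The first three rates also hold for monotone operators that are not subdifferentials.

To our knowledge, the blockwise exponential rate is new even for Lipschitz convex functions, as is its combination with the other rates. For monotone operators, we know of no earlier bound even on the total number of calls that is nearly linear in $\sum_i d_i$ and logarithmic in $1/\varepsilon$.

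The proof draws on several known ideas:

- Fitzpatrick's representation of monotone operators [6];
- primal-dual cuts and greedy block selection from projective splitting [5, 9];
- the method of inscribed ellipsoids [19];
- Nesterov's estimate functions [16];
- accuracy certificates [14].

There are two main new ingredients. One is a lifting that identifies, without any oracle call, a block whose next reply must cut off the current point. The other is a concave potential in which the weight of a block grows geometrically with its calls, although the maximum of the potential does not grow.

Section 2 describes the method, Section 3 proves the error bound, Section 4 gives applications, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\operatorname{gra}T$ is the graph of $T$.

## 2. A prediction-correction method

We work with a more general problem. Let $T_i:\mathbb R^{d_i}\rightrightarrows\mathbb R^{d_i}$ be monotone, and allow $H$ to be nonsymmetric with $H+H^T\succeq0$. Put

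$$
\Omega:=\{(x,u):\ Ax=b,\ \ u+Hx+g\in\operatorname{range}A^T\}.
$$

The problem is to

$$
\text{find }(x,u)\in\Omega\ \text{ with }\ u_i\in T_i(x_i),\quad i=1,\dots,N. \tag{2}
$$

For $T_i=\partial\theta_i$ and symmetric $H$, this is the KKT system of (1).

For pairs $z=(x,u)$ and $p=(y,v)$, either in one block or in the whole space, define

$$
q(z):=x^Tu,\qquad \ell_p(z):=q(z)-q(z-p)=x^Tv+y^Tu-y^Tv.
$$

The function $\ell_p$ is affine. The known data enter through

$$
\psi(z):=\inf_{w\in\Omega}\ell_w(z).
$$

**Oracles.** Each block has a budget $n_i\ge1$, bounds $R_i,M_i>0$, and the set

$$
B_i:=\{(x,u):\|x\|\le R_i,\ \|u\|\le M_i\}.
$$

It is assigned one of the following types.

| Type | One oracle call | Error term $\delta_i$ |
|---|---|---|
| (C) | Given $z\in2B_i$, returns $p\in\operatorname{gra}T_i\cap7B_i$ with $q(z-p)\le0$. | $2500\,M_iR_i\,e^{-n_i/(800d_i)}$ |
| (P) | Given $(x,u)$, returns $(y,v)\in\operatorname{gra}T_i$ with $y+\gamma v=x+\gamma u$, where $\gamma=R_i/M_i$. | $3M_iR_i/n_i$ |
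| (G) | Given $x$ with $\lVert x\rVert\le2R_i$, returns $(x,v)\in\operatorname{gra}T_i$ with $\lVert v\rVert\le M_i$. | $4M_iR_i/\sqrt{n_i}$ |
| (S) | Given $y$, returns $\theta_i(y)$ and $\nabla\theta_i(y)$. Here $\theta_i$ is convex and $T_i=\nabla\theta_i$ is $L_i$-Lipschitz, $L_i>0$. | $3L_iR_i^2/n_i^2$ |

For type (S) no bound on $u$ is needed, and we take $B_i=R_i\mathbb B\times\mathbb R^{d_i}$. Write

$$
B:=\prod_iB_i,\qquad \delta:=\sum_i\delta_i.
$$

Blocks of type (C) are called *cutting blocks*, and the others *scheduled blocks*. Their index sets are $\mathcal C$ and $\mathcal S$. We omit the block index when describing a single block.

**Cutting blocks.** For a convex body $K\subset\mathbb R^m$ and $c\in K$, let

$$
f_K(c):=\max\{(\det P)^{1/(2m)}:\ P\succeq0,\ c+P\mathbb B\subset K\}.
$$

The admissible pairs $(c,P)$ form a compact convex set, on which the objective is continuous and concave. Hence $f_K$ is concave and upper semicontinuous on $K$.

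Suppose first that $R=M=1$. After $k\ge1$ calls with replies $p_1,\dots,p_k$, set

$$
\begin{gathered}
\varphi:=\max_{l\le k}\ell_{p_l},\qquad t:=82\,e^{-(n-k)/(400d)},\\
K:=\{(z,r):\ z\in2B,\ \varphi(z)+t\le r\le230\}\subset\mathbb R^{2d+1},\qquad h:=20\sqrt t\,f_K .
\end{gathered}\tag{3}
$$

In general, apply (3) to the scaled variables $(x/R,\ u/M,\ r/(MR))$, and then multiply $\varphi$, $t$ and $h$ by $MR$. A *call at $z$* passes $z$ to the oracle.

**Scheduled blocks.** Such a block has fixed clock values $0=W_0<\dots<W_n=1$, increments $a_k=W_k-W_{k-1}$, and a fixed quadratic form $\chi$. It also keeps a function $\Phi$, which is zero before the first call.

For types (P) and (G), let $|z|^2:=\frac MR\|x\|^2+\frac RM\|u\|^2$. After $k$ calls, set

$$
W_k=\frac kn,\qquad \Phi=\frac1n\sum_{l\le k}\ell_{p_l},\qquad 
\chi(z)=\begin{cases}|z|^2/n&\text{for (P)},\\ |z|^2/\sqrt n&\text{for (G)}.\end{cases}
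$$

A call at $z=(x,u)$ passes $z$, respectively $x$, to the oracle.

For type (S), let $y_1,\dots,y_k$ be the points queried so far, and set

$$
\begin{gathered}
W_k=\frac{k(k+1)}{n(n+1)},\qquad \chi(z)=\frac{2L}{n^2}\|x\|^2,\\
\Phi(z)=\sum_{l\le k}a_l\big[\theta(y_l)+\nabla\theta(y_l)^T(x-y_l)\big]+W_k\,\mu(u),\\
\mu(u)=u^Ty_k-\theta(y_k)+\frac1{2L}\|u-\nabla\theta(y_k)\|^2 .
\end{gathered}
$$

A call at $z=(x,u)$ queries the point $y_{k+1}=(\nabla_u\Phi(z)+a_{k+1}x)/W_{k+1}$.

**The potential.** Let $W^j$ and $a^j$ be the current clock value and the latest increment of block $j\in\mathcal S$. Put

$$
\tau^-:=\max_{j\in\mathcal S}(W^j-a^j),\qquad \tau^+:=\min_{j\in\mathcal S}W^j,
$$

with $\tau^-=0$ and $\tau^+=1$ if $\mathcal S=\emptyset$. For $r=(r_i)_{i\in\mathcal C}$, define

$$
F_\tau(z,r):=\sum_{i\in\mathcal C}h_i(z_i,r_i)+\tau\Big(\psi(z)-\sum_{i\in\mathcal C}r_i\Big)
+\sum_{j\in\mathcal S}\big[(W^j-\tau)q-\Phi_j-\chi_j\big](z_j). \tag{4}
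$$

Its domain $\mathcal D$ is given by $\psi(z)>-\infty$, by $(z_i,r_i)\in K_i$ for $i\in\mathcal C$, and by $z_j\in B_j$ for blocks of type (G).

**Algorithm 1.** Start with $z=0$ and with all blocks selected.

*Step 1 (prediction step).* Call each selected block $i$ at $z_i$ and update its data.

*Step 2 (correction step).* Compute a maximizer $(z,r)$ of $F:=\min\{F_{\tau^-},F_{\tau^+}\}$ over $\mathcal D$.

- (a) If $r_i\le q(z_i)$ for some $i\in\mathcal C$, select one such block alone and return to Step 1.
- (b) Otherwise, if $\tau^+<1$, select one block $j\in\mathcal S$ with $W^j=\tau^+$ alone and return to Step 1.
- (c) Otherwise go to Step 3.

*Step 3 (output).* Find $w=(\hat x,\hat u)\in\Omega$ and, for each $i\in\mathcal C$, a convex combination $\Phi_i$ of the functions $\ell_p$ given by its replies, such that

$$
\ell_w(z)\le\sum_{i=1}^N\Phi_i(z_i)+\delta\qquad\text{for all }z\in B. \tag{5}
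$$

For every block not of type (S), the function $\Phi_i$ is now a convex combination $\sum_p\alpha_p\ell_p$. Put $(\bar y_i,\bar v_i):=\sum_p\alpha_pp$. For type (S), put $\bar y_i:=\hat x_i$. Output $w$ and $\bar y$.

**Remark 2.1.** Steps 2 and 3 use no oracle. With the ellipsoid matrices as additional variables, Step 2 is an explicit convex program whose size is polynomial in the dimensions and the number of calls. We assume that it is solved exactly, and we do not analyze its arithmetic cost.

**Remark 2.2.** An oracle of type (G) is also of type (C), since its reply has $q(z-p)=0$.

An oracle of type (P) is also of type (C) if $\operatorname{gra}T$ contains a point $(x^*,u^*)\in B$. To see this, scale so that $R=M=1$. Then $q(z-p)=-\|x-y\|^2\le0$. For $z\in2B$, monotonicity gives

$$
\|y-x^*\|^2+\|v-u^*\|^2\le\|x+u-x^*-u^*\|^2\le36,
$$

so $p\in7B$. Such blocks may therefore use whichever of their two error terms is smaller.

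## 3. Convergence of the method

**Assumption 3.1.**

1. Each $T_i$ is monotone, and $H+H^T\succeq0$.
2. Problem (2) has a solution $z^*=(x^*,u^*)\in B$.
3. Each block has an oracle of its assigned type.

The first lemma is Fitzpatrick's inequality [6] for the coupling.

**Lemma 3.1.** *The function $\psi$ is finite exactly on an affine subspace, where it is concave and quadratic. Moreover, $\psi\le q$, with equality on $\Omega$.*

*Proof.* For $z=(x,u)$ and $w=(y,v)$ in $\Omega$,

$$
q(z-w)=-(x-y)^TH(x-y)\le0 .
$$

Thus $q$ is concave on $\Omega$. Also $\ell_w(z)\ge q(z)=\ell_z(z)$, so $\psi=q$ on $\Omega$.

For any $z$, the map $w\mapsto\ell_w(z)$ is a convex quadratic on $\Omega$. Its Hessian does not depend on $z$, and its other coefficients are affine in $z$. This proves the first assertion.

Finally, let $z=(x,u)$ be arbitrary. Since $I+H$ has positive definite symmetric part, there is $y$ with

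$$
Ay=b,\qquad (I+H)y+g-(x-u)\in\operatorname{range}A^T.
$$

Then $w=(y,\ y-x+u)\in\Omega$ and $q(z-w)=\|x-y\|^2\ge0$. Hence $\psi(z)\le q(z)$. ∎

The next lemma is a version, with prescribed centers, of the volume estimate behind the method of inscribed ellipsoids [19].

**Lemma 3.2.** *Let $K^+\subset K$ be convex bodies in $\mathbb R^m$, and let $c\in K\setminus K^+$ and $c'\in K^+$. Then*

$$
2f_K\Big(\frac{c+c'}2\Big)\ge f_K(c)+\Big(1+\frac1{200m}\Big)f_{K^+}(c').
$$

*Proof.* If $f_{K^+}(c')=0$, this follows from concavity and nonnegativity of $f_K$. Otherwise, let $E\subset K$ and $E'\subset K^+$ be optimal ellipsoids centered at $c$ and $c'$.

The claim is invariant under invertible affine maps. By simultaneous diagonalization we may therefore assume that

$$
E=-v+(I-D)\mathbb B,\qquad E'=v+(I+D)\mathbb B,
$$

where $D$ is diagonal with entries $D_l\in(-1,1]$. The midpoint of $c$ and $c'$ is now $0$.

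Let $\sigma:=\frac12(f_K(c)+f_{K^+}(c'))$. It suffices to prove $f_K(0)\ge(1+\frac1{200m})\sigma$. By the arithmetic-geometric mean inequality,

$$
\sigma\le\frac1m\sum_l\frac{\sqrt{1-D_l}+\sqrt{1+D_l}}2\le1-\frac{\|D\|_F^2}{8m}. \tag{6}
$$

We have $\mathbb B\subset\frac12(E+E')\subset K$, so $f_K(0)\ge1$. Together with (6), this settles the case $\|D\|_F^2\ge1/20$.

Suppose that $\|D\|_F^2<1/20$. Since $-v\notin E'$, we have $2\|v\|\ge1-1/\sqrt{20}$, and so $\|v\|^2\ge0.15$. For $y\in\mathbb R^m$, put

$$
\xi:=\tfrac12\big(\|(I+D)y\|-\|(I-D)y\|\big),\qquad\text{so that}\quad |\xi|\le\|Dy\|.
$$

The support function of $\operatorname{conv}(E\cup E')$ at $y$ equals

$$
\tfrac12\big(\|(I+D)y\|+\|(I-D)y\|\big)+|v^Ty+\xi|\ \ge\ \|y\|+|v^Ty+\xi|.
$$

Since $(v^Ty+\xi)^2\ge\frac12(v^Ty)^2-\xi^2$, its square is at least $y^TSy$, where

$$
S:=I-D^2+\tfrac12vv^T .
$$

Therefore $S^{1/2}\mathbb B\subset K$. Moreover,

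$$
\det S\ge(1-\|D\|_F^2)(1+\tfrac12\|v\|^2)\ge0.95\cdot1.075>e^{1/50}.
$$

Hence $f_K(0)\ge(\det S)^{1/(4m)}\ge1+\frac1{200m}$, while $\sigma\le1$ by (6). ∎

From now on, a superscript $+$ on the data of a block denotes its value after one more call.

**Lemma 3.3.** *A cutting block that has received $k$ calls, $1\le k\le n$, has the following properties.*

1. *If $k=1$, then $h\le2300\,MR\,e^{-n/(800d)}$ on $K$.*
2. *For $z\in B$, the point $(z,\varphi(z)+2t)$ lies in $K$, and $h\ge2t$ there.*
3. *If $c=(z,r)\in K$ and $r\le q(z)$, then $k<n$. After a call at $z$, we have $K^+\subset K$ and*
$$
2h\Big(\frac{c+c'}2\Big)\ge h(c)+h^+(c')\qquad\text{for all }c'\in K^+ .
$$

*Proof.* Scale so that $R=M=1$. All replies lie in $7B$. Hence $|\varphi|\le77$ on $2B$, $|\varphi|\le63$ on $B$, and $(z,r)\mapsto r-\varphi(z)$ is $10$-Lipschitz. Also $t\le82$.

(1) The diameter of $K$ is less than $308$, so $f_K\le\sqrt{154}<12.5$. Thus

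$$
h\le250\sqrt{82}\,e^{-(n-1)/(800d)}\le2300\,e^{-n/(800d)}.
$$

(2) By the preceding bounds, $K$ contains the ball of radius $t/100$ about this point. Hence $h\ge20\sqrt t\sqrt{t/100}=2t$ there.

(3) For any earlier reply $p$,

$$
t\le q(z)-\varphi(z)\le q(z-p)\le81 .
$$

Since $t=82$ when $k=n$, we have $k<n$.

Neither $\varphi$ nor $t$ decreases, so $K^+\subset K$. The new reply $p$ satisfies $\ell_p(z)\ge q(z)\ge r$, so $c\notin K^+$. Apply Lemma 3.2 with $m=2d+1\le3d$, and use

$$
\sqrt{t^+/t}=e^{1/(800d)}\le1+\frac1{600d}\le1+\frac1{200m}. \qquad ∎
$$

**Lemma 3.4.** *Consider a scheduled block that has received $k$ calls. Put $\eta=MR\,n^{-3/2}$ for type (G), and $\eta=0$ otherwise.*

1. *If $k\ge1$ and $0\le\vartheta\le a_k$, then $\vartheta q-\Phi-\chi$ is a strongly concave quadratic.*
2. *Let $0\le k<n$, and let $\Lambda$ be the linearization of $\Phi+\chi$ at $z$. After a call at $z$,*
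$$
a_{k+1}q(z')-\Phi^+(z')-\chi(z')\le-\Lambda(z')+\eta \tag{7}
$$
*for all $z'$. For type (G), we require $z,z'\in B$.*

*Proof.* (1) For (P) and (G), $\Phi$ is affine and $\vartheta q(z)\le|z|^2/(2n)\le\chi(z)/2$.

For (S), the quadratic part is

$$
\vartheta x^Tu-\frac{W_k}{2L}\|u\|^2-\frac{2L}{n^2}\|x\|^2 .
$$

It is negative definite because

$$
a_k^2<4W_k/n^2. \tag{8}
$$

(2) Write $z'=(x',u')$ and $a=a_{k+1}$. Let $\Lambda_0$ be the linearization of $\Phi$ at $z$. Since $\chi$ is a quadratic form, (7) is equivalent to

$$
aq(z')-\big(\Phi^+(z')-\Lambda_0(z')\big)\le\chi(z'-z)+\eta. \tag{9}
$$

For (P) and (G), the left side of (9) is $q(z'-p)/n$, where $p=(y,v)$ is the reply. For (P),

$$
q(z'-p)\le\frac{\|x'-y+\gamma(u'-v)\|^2}{4\gamma}
=\frac{\|x'-x+\gamma(u'-u)\|^2}{4\gamma}\le\tfrac12|z'-z|^2 .
$$

For (G),

$$
\frac{q(z'-p)}n\le\frac{2M}n\|x'-x\|\le\frac{M}{R\sqrt n}\|x'-x\|^2+MR\,n^{-3/2}.
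$$

For (S), suppose first that $k\ge1$. The conjugate of $\mu$ satisfies

$$
\mu^*(y)=\theta(y_k)+\nabla\theta(y_k)^T(y-y_k)+\tfrac L2\|y-y_k\|^2\ge\theta(y). \tag{10}
$$

Put $\tilde y=\nabla\mu(u)$, $y=y_{k+1}$ and $v=\nabla\theta(y)$. The linearization of $\mu$ at $u$, evaluated at $u'$, is

$$
u'^T\tilde y-\mu^*(\tilde y)\le u'^T\tilde y-\theta(y)-v^T(\tilde y-y).
$$

Using $W_{k+1}y=W_k\tilde y+ax$, we obtain

$$
\Phi^+(z')-\Lambda_0(z')\ge a\,v^T(x'-x)+a\,u'^Tx+\frac{W_{k+1}}{2L}\|u'-v\|^2 .
$$

For $k=0$ the same relation holds with equality, because $y_1=x$ and $\Lambda_0=0$. The left side of (9) is therefore at most

$$
a(u'-v)^T(x'-x)-\frac{W_{k+1}}{2L}\|u'-v\|^2\le\frac{a^2L}{2W_{k+1}}\|x'-x\|^2\le\chi(z'-z),
$$

where the last step uses (8). ∎

We can now control the value $\Psi:=\max_{\mathcal D}F$ of the correction step.

**Lemma 3.5.** *Under Assumption 3.1, the maximum in Step 2 is always attained. Furthermore:*

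1. *In cases (b) and (c), the maximizer also maximizes $F_{\tau^+}$ over $\mathcal D$, with value $\Psi$.*
2. *A call in case (a) does not increase $\Psi$.*
3. *A call to block $j$ in case (b) increases $\Psi$ by at most $\eta_j$.*

*Proof.* Initially $\tau^-=0\le\tau^+$. After a call in case (b), the new $\tau^-$ equals the old $\tau^+$. Hence $\tau^-\le\tau^+$ throughout, and $0\le W^j-\tau^\pm\le a^j$ for all $j\in\mathcal S$.

By Lemmas 3.1 and 3.4(1), both functions $F_{\tau^\pm}$ are concave and upper semicontinuous on the closed convex set $\mathcal D$. Their superlevel sets are bounded, because $\psi$ has an affine majorant and each unbounded block variable has a strongly concave term. By Lemmas 3.1 and 3.3(2), $\mathcal D$ contains a point with $z=z^*$. So a maximizer $c=(z,r)$ exists.

(1) The coefficient of $\tau$ in (4) is

$$
\psi(z)-\sum_{i\in\mathcal C}r_i-\sum_{j\in\mathcal S}q(z_j)\le\sum_{i\in\mathcal C}\big(q(z_i)-r_i\big),
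$$

by Lemma 3.1. It is nonpositive on the open set where $r_i>q(z_i)$ for all $i\in\mathcal C$. In cases (b) and (c), this set contains $c$. Thus $F=F_{\tau^+}$ near $c$. A local maximizer of the concave function $F_{\tau^+}$ is global.

(2) Only $h_i$ and $K_i$ change, and $F-h_i$ is concave. For any $c'$ in the new domain, Lemma 3.3(3) gives

$$
2\Psi\ge2F\Big(\frac{c+c'}2\Big)\ge F(c)+F^{\rm new}(c')=\Psi+F^{\rm new}(c').
$$

(3) Let $\tau=\tau^+=W^j$, taken before the call. Then

$$
F_\tau=U-(\Phi_j+\chi_j)(z_j),
$$

where $U$ is concave and is not changed by the call. By (1) and first-order optimality, $c$ also maximizes $U-\Lambda$ over $\mathcal D$, with value $\Psi$. Here $\Lambda$ is the linearization of $\Phi_j+\chi_j$ at $z_j$.

The new $\tau^-$ equals $\tau$. Writing $a$ for the new increment of block $j$, inequality (7) gives

$$
F^{\rm new}\le F^{\rm new}_\tau=U+aq-\Phi_j^+-\chi_j\le U-\Lambda+\eta_j\le\Psi+\eta_j . \qquad ∎
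$$

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. Then Algorithm 1 calls each block $i$ at most $n_i$ times, and Step 3 is feasible. With $\delta=\sum_i\delta_i$, its output has the following properties.*

1. *We have $(\hat x,\hat u)\in\Omega$, and*
$$
\sum_i(\hat x_i-x_i)^T(u_i-\hat u_i)\le\delta\qquad\text{whenever }(x_i,u_i)\in\operatorname{gra}T_i\cap B_i\text{ for all }i.
$$

2. *Suppose that $T_i=\partial\theta_i$ for all $i$ and that $H$ is symmetric. Let $\theta^{\rm opt}$ be the optimal value of (1). Then*
$$
\sum_i\theta_i(\bar y_i)+Q(\hat x)+\sum_iM_i\|\hat x_i-\bar y_i\|\le\theta^{\rm opt}+\delta, \tag{11}
$$
*where blocks of type (S) are omitted from the last sum. If all other blocks satisfy $\|u_i^*\|\le M_i/2$, then that sum is at most $2\delta$.*

*Proof.* A cutting block stays within its budget by Lemma 3.3(3). A scheduled block is called only while its clock is below $1$. Hence the algorithm reaches Step 3 within all budgets.

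At the first correction step $\tau^-=0$, so $F\le F_0$. Apply Lemma 3.3(1), and apply (7) with $k=0$ and $z=0$, for which $\Lambda=0$. This bounds the first value of $\Psi$. By Lemma 3.5, its last value satisfies

$$
\Psi\le\sum_{i\in\mathcal C}2300\,M_iR_i\,e^{-n_i/(800d_i)}+\sum_{j\in\mathcal S}n_j\eta_j. \tag{12}
$$

At termination all $W^j=1$, and $F_1\le\Psi$ on $\mathcal D$ by Lemma 3.5(1). Take $z\in B$ with $\psi(z)>-\infty$, and set $r_i=\varphi_i(z_i)+2t_i$. By Lemma 3.3(2), we have $(z,r)\in\mathcal D$ and $h_i(z_i,r_i)-r_i\ge-\varphi_i(z_i)$. Therefore

$$
\psi(z)-\sum_{i\in\mathcal C}\varphi_i(z_i)-\sum_{j\in\mathcal S}\Phi_j(z_j)\le\Psi+\sum_{j\in\mathcal S}\max_{B_j}\chi_j<\delta. \tag{13}
$$

The last inequality follows from (12), since $\max_{B_j}\chi_j$ equals $2M_jR_j/n_j$, $2M_jR_j/\sqrt{n_j}$ and $2L_jR_j^2/n_j^2$ for (P), (G) and (S), respectively.

Now consider

$$
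\ell_w(z)-\sum_{i\in\mathcal C}\sum_p\alpha_{ip}\ell_p(z_i)-\sum_{j\in\mathcal S}\Phi_j(z_j),
$$

where $z\in B$, $w\in\Omega$, and each $\alpha_i$ is a probability vector on the replies of block $i$. This function is continuous, concave in $z$ and convex in $(w,\alpha)$. Its superlevel sets in $z$ are compact, since $\Phi_j$ is strongly convex in $u_j$ for type (S).

For such a function on a product of closed convex sets, $\sup_z\inf_{w,\alpha}=\inf_{w,\alpha}\sup_z$ [18, Theorem 37.3]. The infimum over $(w,\alpha)$ is the left side of (13). Hence some $(w,\alpha)$ satisfies (5).

(1) If $z_i\in\operatorname{gra}T_i$, then $\Phi_i(z_i)\le q(z_i)$. For type (S), this follows from (10), which gives $\Phi_i(z_i)\le\theta_i(x_i)+\theta_i^*(u_i)=q(z_i)$. For the other types it is monotonicity. Thus (5) gives $-q(z-w)\le\delta$, as claimed.

(2) Put $x=x^*$ in (5) and maximize over $u$. For a block not of type (S), the subgradient inequality and convexity give

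$$
\begin{aligned}
\max_{\|u_i\|\le M_i}\big[u_i^T\hat x_i-\Phi_i(x_i^*,u_i)\big]
&=M_i\|\hat x_i-\bar y_i\|+\sum_{p=(y,v)}\alpha_p\,v^T(y-x_i^*)\\
&\ge M_i\|\hat x_i-\bar y_i\|+\theta_i(\bar y_i)-\theta_i(x_i^*).
\end{aligned}
$$

For type (S), the corresponding maximum is at least $\theta_i(\hat x_i)-\theta_i(x_i^*)$ by (10). The remaining part of $\ell_w$ is

$$
\hat u^T(x^*-\hat x)=\nabla Q(\hat x)^T(\hat x-x^*)\ge Q(\hat x)-Q(x^*).
$$

Adding these inequalities proves (11).

Finally, the KKT conditions give

$$
\sum_i\theta_i(\bar y_i)+Q(\hat x)\ge\theta^{\rm opt}+u^{*T}(\bar y-\hat x).
$$

Together with (11), this proves the last assertion. ∎

**Remark 3.1.** The lower bounds of [15] for deterministic methods apply to a single convex function. They require order $d\log(1/\varepsilon)$ subgradients for accuracy $\varepsilon MR$ when $\varepsilon$ is small compared with $1/d$. They also give the error orders $MR/\sqrt n$ and $LR^2/n^2$ when $d$ is large compared with $n$.

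For uncoupled blocks these bounds hold separately, and the errors add. In these ranges, the terms for (C) with subgradients, (G) and (S) are therefore optimal up to absolute constants, including the constant in the exponent. The order $1/n$ for proximal oracles is optimal for deterministic methods with equal budgets in high dimension [20].

## 4. Applications

We first allow a nonquadratic coupling $f$, itself available only through an oracle. This is the more general model discussed in the introduction of [13].

**Corollary 1 (smooth coupling).** *Let each $\theta_i$ be convex and $M_i$-Lipschitz on $\mathbb R^{d_i}$. Let $f$ be convex with $L$-Lipschitz gradient. Suppose that $\sum_i\theta_i+Q+f$ has a minimizer on $\{Ax=b\}$ with $\|x_i^*\|\le R_i$.*

*For $0<\varepsilon<1$ and $n_0\ge1$, one can find a feasible point with objective error at most*

$$
\varepsilon\sum_iM_iR_i+\frac{3L\sum_iR_i^2}{n_0^2}.
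$$

*This takes $n_0$ evaluations of $(f,\nabla f)$ and, for every $i$, at most $\lceil800\,d_i\ln(2500/\varepsilon)\rceil$ subgradients of $\theta_i$.*

*Proof.* Add a block $x_0$ of type (S), with function $f$, constraint $x_0=(x_1,\dots,x_N)$ and $R_0^2=\sum_iR_i^2$. Give the other blocks type (C), using Remark 2.2.

Multipliers exist because all functions are finite and the constraints are affine. They satisfy $\|u_i^*\|\le M_i$ for $i\ge1$. Now apply (11) and the inequality $\theta_i(\hat x_i)\le\theta_i(\bar y_i)+M_i\|\hat x_i-\bar y_i\|$. ∎

The problem of [4] is the case $f=Q=0$, with constraints identifying copies of the same coordinate. Replacing $\varepsilon$ by $\varepsilon/N$ gives their accuracy. Their total is then recovered, with the additional guarantee of $O(d_i\log(2N/\varepsilon))$ calls for each function.

With proximal oracles, one further call per block turns (5) into a bound on the residual. This conversion is standard for enlargements of monotone operators [1].

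**Corollary 2 (variational inequalities).** *Let the $T_i$ be monotone with resolvents $(I+T_i)^{-1}$ available everywhere, and let $H+H^T\succeq0$. Suppose that (2) has a solution with $\|x^*\|,\|u^*\|\le D$, where $D>0$ is known.*

*For $0<\varepsilon<1$, one can find $(\hat x,\hat u)\in\Omega$ and $(y_i,v_i)\in\operatorname{gra}T_i$ with*

$$
\|y-\hat x\|\le\varepsilon D,\qquad \|v-\hat u\|\le\varepsilon D,
$$

*using $O(d_i\log(2N/\varepsilon))$ resolvents of each $T_i$. The implied constant is absolute.*

*Proof.* Scale so that $D=1/2$, and take $R_i=M_i=1$. Give every block type (C), with

$$
n_i=\lceil800\,d_i\ln(360000N/\varepsilon^2)\rceil .
$$

Then $\delta\le(\varepsilon/12)^2$.

The affine function $\ell_w-\sum_i\Phi_i$ is nonnegative at $z^*$, since $\ell_w(z^*)\ge q(z^*)\ge\sum_i\Phi_i(z_i^*)$. It is at most $\delta$ on $z^*+\frac12B\subset B$. Its gradient is $(\hat u-\bar v,\ \hat x-\bar y)$. Hence

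$$
\sum_i\big(\|\hat x_i-\bar y_i\|+\|\hat u_i-\bar v_i\|\big)\le2\delta. \tag{14}
$$

Put $\bar p_i=(\bar y_i,\bar v_i)\in7B_i$ and $\epsilon_i=\sum_p\alpha_{ip}q(p)-q(\bar p_i)$. By (5) at $z=0$ and by (14),

$$
\sum_i\epsilon_i\le\delta+q(w)-q(\bar p)\le\delta+14\delta+\delta^2\le16\delta .
$$

One more resolvent gives $p_i=(y_i,v_i)=(\bar y_i-e_i,\ \bar v_i+e_i)\in\operatorname{gra}T_i$. By monotonicity,

$$
0\le\sum_p\alpha_{ip}\,q(p_i-p)=\epsilon_i-\|e_i\|^2 .
$$

Both required distances are thus at most $4\sqrt\delta+2\delta\le6\sqrt\delta\le\varepsilon D$. ∎

Corollary 2 includes variational equilibria of generalized Nash games with private convex costs, known monotone quadratic interactions and shared linear equality constraints.

Our last application uses the subproblems of the direct ADMM for (1), with any fixed penalty $\beta>0$ and no proximal terms. Only their linear terms are changed. Factor

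$$
H_{ii}+\beta A_i^TA_i=Z_i^TZ_i,
$$

where $Z_i$ has full row rank $m_i\le d_i$. A block with $m_i=0$ is uncoupled and can be solved once, so we assume $m_i\ge1$. The subproblem is

$$
\min_y\ \theta_i(y)+g_i^Ty+\tfrac12\|Z_iy-c\|^2 . \tag{15}
$$

Let $Z=\operatorname{diag}(Z_i)$, and let $Z^\dagger$ be its pseudoinverse.

**Corollary 3 (ADMM subproblems).** *Suppose that (15) has a solution for every $i$ and $c$. Suppose also that (1) has a KKT point $(x^*,\lambda^*)$ with*

$$
\|Zx^*\|\le D,\qquad \|(Z^\dagger)^T(A^T\lambda^*-Hx^*)\|\le D,
$$

*where $D>0$ is known. For $0<\varepsilon<1$, one can find $y$, $\lambda$ and $\xi$ such that*

$$
Z_i^T\xi_i\in\partial\theta_i(y_i)+(Hy+g)_i-A_i^T\lambda\ \ \text{for all }i,\qquad 
\|\xi\|\le\varepsilon D,\qquad \sqrt\beta\,\|Ay-b\|\le\varepsilon D .
$$

*Block $i$ solves (15) only $O(m_i\log(2N/\varepsilon))$ times.*

*Proof.* Since $H\succeq0$, we have $\ker Z\subset\ker H\cap\ker A$. Hence $A=\tilde AZ$ and $H=Z^T\tilde HZ$, where

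$$
\tilde A=AZ^\dagger,\qquad \tilde H=(Z^\dagger)^THZ^\dagger .
$$

The positive semidefinite matrix $\tilde H+\beta\tilde A^T\tilde A$ has identity diagonal blocks, so its norm is at most $N$.

Define monotone operators by

$$
\operatorname{gra}T_i=\{(Z_iy,v):\ Z_i^Tv\in\partial\theta_i(y)+g_i\}.
$$

A solution $y$ of (15) gives the resolvent pair $(Z_iy,\ c-Z_iy)$. With data $(\tilde H,0,\tilde A,b)$, problem (2) has the solution $(Zx^*,\ \tilde A^T\lambda^*-\tilde HZx^*)$. Both of its components have norm at most $D$.

Apply Corollary 2 with accuracy $\varepsilon/(N+1)$, and write its final graph points as $(Z_iy_i,v_i)$. Choose $\lambda$ with $\hat u+\tilde H\hat x=\tilde A^T\lambda$, and put

$$
\xi=v-\hat u+\tilde H(Zy-\hat x).
$$

Then $Z^T\xi=Z^Tv+Hy-A^T\lambda$, which gives the inclusion. The two bounds follow from $\|\tilde H\|\le N$, from $\sqrt\beta\|\tilde A\|\le\sqrt N$, and from $Ay-b=\tilde A(Zy-\hat x)$. ∎

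## 5. Conclusion

Given bounds on a primal-dual solution, a correction step and an adaptive order let each block of (1) or (2) work at its own oracle rate. For the four oracle types considered, the errors of the blocks add, with constants independent of the coupling and of the number of blocks. In particular, the number of ADMM subproblems that a block must solve is at most proportional to its coupling rank times $\log(2N/\varepsilon)$.

The result concerns oracle complexity. The constants have not been optimized, and the correction step is much heavier than that of [13]. Our only bound on the number of sequential steps is $\sum_in_i$. Whether the same budgets can be achieved with inexpensive correction steps is left open.

## References

[1] R. S. Burachik and B. F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.*, **7** (1999), 117–132.

[2] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.*, **155** (2016), 57–79.

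[3] C. Chen, M. Li, X. Liu and Y. Ye, Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: Convergence analysis and insights, *Math. Program.*, **173** (2019), 37–77.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, *NeurIPS*, 2022, arXiv:2208.03811.

[5] J. Eckstein and B. F. Svaiter, General projective splitting methods for sums of maximal monotone operators, *SIAM J. Control Optim.*, **48** (2009), 787–811.

[6] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.*, **20** (1988), 59–65.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, *STOC*, 2024, arXiv:2403.19146.

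[8] B. He, M. Tao and X. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, *SIAM J. Optim.*, **22** (2012), 313–340.

[9] P. R. Johnstone and J. Eckstein, Projective splitting with forward steps, *Math. Program.*, **191** (2022), 631–670.

[10] D. Kovalev and E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms, preprint, 2024.

[11] G. Lan, Gradient sliding for composite optimization, *Math. Program.*, **159** (2016), 201–235.

[12] G. Lan and Y. Ouyang, Accelerated gradient sliding for structured convex optimization, *Comput. Optim. Appl.*, **82** (2022), 361–394.

[13] F. Liu, L. Xu, Y. Sun and D. Han, A proximal alternating direction method for multi-block coupled convex optimization, *J. Ind. Manag. Optim.*, **15** (2019), 723–737.

[14] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.

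[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.*, **103** (2005), 127–152.

[17] T. Parshakova, F. Zhang and S. Boyd, Implementation of an oracle-structured bundle method for distributed optimization, arXiv:2211.01418.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.*, **37** (1988), 226–230.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NIPS*, 2016, arXiv:1605.08003.
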